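# Learning-based Admission Control in a Single Server Queue with an Unknown Service Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study profit-maximizing admission control in an M/G/1 queue when neither the arrival rate nor the service distribution is known. For exponential service, Cohen, Subramanian and Zhang obtained regret $O(1)$ after $N$ arrivals when all optimal thresholds are positive, and $O(\ln^{1+\epsilon}N)$ otherwise. They left open general service times, for which the optimal decision can depend on the age of the current service. We give one algorithm for all service laws with bounded mean residual life and compare it with the best fully informed policy. Its regret is $O(1)$ whenever some positive threshold is optimal. It is $O(\ln N)$, with the best constant, when zero is the only optimal threshold. When no threshold is optimal, the regret is $o(\sqrt N)$, and under a mild tail condition it is $O(\ln N)$ for almost every arrival rate. Neither rate can be improved. We also prove the logarithmic lower bound conjectured for the M/M/1 queue.

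## 1. Introduction

We study a dispatcher who controls entry to a first-in-first-out single-server queue with Poisson arrivals. Each admitted customer earns a reward $R$ and costs $C$ per unit of time in the system. With exponential service and known rates, this is the model of Naor (1969), where it is optimal to admit exactly when the queue length is below a threshold.

Cohen, Subramanian and Zhang (2024), abbreviated CSZ, treated the M/M/1 model with unknown rates. Their main theorems give regret $O(1)$ when $0$ is not an optimal threshold and $O(\ln^{1+\epsilon}N)$ when it is. They remarked that the second bound can be refined slightly, conjectured an $\Omega(\ln N)$ lower bound, and proposed the M/G/1 queue as an open problem.

In the M/M/1 queue the dispatcher has to learn one integer. In the M/G/1 queue, the time already spent on the current service says something about the time remaining. The dispatcher must therefore learn, for each queue length, a set of service ages at which to admit. These sets depend on the whole service distribution.

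**Contributions:** Our algorithm knows only $R$ and $C$. Its regret is measured against the best policy that knows the model and the horizon.

| Optimal thresholds | CSZ (exponential service) | This paper (unknown service law) |
|---|---|---|
| All positive | $O(1)$ | $O(1)$ |
| Both $0$ and $1$ | $O(\ln^{1+\epsilon}N)$ | $O(1)$ |
| Only $0$ | $O(\ln^{1+\epsilon}N)$ | $O(\ln N)$, optimal constant |
| None | Does not occur | $o(\sqrt N)$; for regular tails, $O(\ln N)$ at almost every arrival rate |

The last row is the main new case, and we prove lower bounds for both of its rates. For example, with deterministic service of length less than $R/C$, every policy has unbounded regret at almost every arrival rate.

The key structural result is that the advantage of admitting a customer decreases in the arrival rate, with a slope bounded away from zero uniformly in the service age. This one inequality drives both the logarithmic upper bound and the matching lower bound.

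**Related work:** For known parameters, Johansen and Stidham (1980) study admission to general input-output systems. Oz (2022) discusses the M/G/1 problem when the queue length is observed. Our level-by-level construction is in the spirit of the skip-free recursions of Wijngaard and Stidham (1986).

Among learning results, Adler et al. (2022) obtain constant or polylogarithmic regret for Markovian loss systems observed at arrivals. Singh et al. (2026) prove an instance-dependent logarithmic lower bound for the Erlang-B version. Weber et al. (2024) obtain square-root regret, up to logarithms, for multi-class M/M/c/S queues with unknown arrival rates. These works use exponential service.

Several tools come from elsewhere. Writing regret as a sum of one-step losses goes back to Mandl (1974). Fast rates for plug-in rules under margin conditions appear in Audibert and Tsybakov (2007), Goldenshluger and Zeevi (2009), Hu et al. (2021) and Wang et al. (2026). There the margin condition is assumed, whereas we derive it. For the zero threshold we adapt the bandit methods of Lai and Robbins (1985), Burnetas and Katehakis (1996) and Honda and Takemura (2015), and use a mixture inequality of Cover and Ordentlich (1996). The random-sign argument in Section 6.2 follows the pattern of individual lower bounds in learning theory (Antos and Lugosi 1998).

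**Outline of paper:** Section 2 gives the model, the algorithm and the theorems. Section 3 analyzes the optimality equations. Sections 4 and 5 prove the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. The learning problem and the main results

### 2.1. The model with known parameters

Customers arrive at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda>0$, and the system starts empty. The $k$th admitted customer has service time $S_k$. The $S_k$ are i.i.d. with law $F$ on $(0,\infty)$ and are independent of the arrivals. Let $Q(t)$ be the right-continuous number in the system. The state is either $\emptyset$ or $(n,a)$, where $n\ge1$ customers are present and the current service has age $a$.

Write
$$\bar F(a)=\mathbb P(S_1>a),\qquad H(a)=\int_a^\infty\bar F,\qquad m=H(0),\qquad s_F=\sup\{a:\bar F(a)>0\}.$$
For $a<s_F$, the mean residual life is $m(a)=H(a)/\bar F(a)$. Throughout, $F$ belongs to the class $\mathcal F$ of laws with $M:=\sup_a m(a)<\infty$. Such laws satisfy
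$$\bar F(a+t)\le e^{1-t/M}\bar F(a).\tag{2.1}$$
Indeed, $H'\le -H/M$ a.e., and $M\bar F(a+t)\le H(a+t-M)$ for $t\ge M$.

We say that $F$ has a *regular tail* if $s_F<\infty$, or if $\bar F_a(t):=\bar F(a+t)/\bar F(a)$ converges as $a\to\infty$ for every $t$. All bounded, gamma and phase-type laws lie in $\mathcal F$ and have regular tails.

The optimal policy comes from the following equations. Set $Y^y\equiv0$ for $y\le0$, and for every real $y$ require
$$\Delta^y=d(y)\bar F-CH+Y^{y-Cm}-Y^y,\qquad Y^y(a)=\lambda\int_a^\infty(\Delta^y)^+,\qquad d(y)=y+Y^y(0).\tag{2.2}$$
Let $y^*$ solve
$$y^*+\lambda m\,d(y^*)^+=R-Cm.\tag{2.3}$$
Section 3.1 shows that these objects exist and are unique. Put $d_n=d(y^*-nCm)$ for $n\ge0$ and $g=\lambda d_0^+$. For $n\ge1$, put
$$\Delta_n=\Delta^{y^*-(n-1)Cm},\qquad Y_n=Y^{y^*-(n-1)Cm},\qquad D_n=\Delta_n/\bar F\ \text{ on }[0,s_F).$$
The *advantage* of admission is $D(\emptyset)=d_0$ and $D(n,a)=D_n(a)$. We will see that $g$ is the optimal profit rate, attained by admitting when $D>0$.

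The static threshold $K$ admits exactly when fewer than $K$ customers are present. For $K\ge1$, its *defect* is
$$\ell_K=\sum_{1\le n<K}\int_0^\infty\Delta_n^-+\sum_{n\ge K}\int_0^\infty\Delta_n^+.$$

### 2.2. The regret

A policy chooses $u_i\in\{0,1\}$ at $T_i$, where $1$ means admission. It may use past arrival times, departure times and decisions, and independent randomization. With the profit accounting of CSZ, define
$$J^\pi(N)=\mathbb E\Big[R\sum_{i\le N}u_i-C\int_0^{T_N}Q(t)\,dt\Big],\qquad G^\pi(N)=\sup_{\pi'}J^{\pi'}(N)-J^\pi(N).$$
The supremum includes policies tailored to $(\lambda,F,N)$, so ties need no special benchmark. We omit $\pi$ when it is clear.

A static threshold is *optimal* if its regret is $o(N)$. By Corollary 3.1, every model lies in exactly one of three regimes:

- **(T)** Some threshold $K\ge1$ is optimal.
- **(Z)** Only the threshold $0$ is optimal. This is equivalent to $Cm>R$.
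- **(A)** No static threshold is optimal, so decisions must use the service age.

### 2.3. The learning algorithm

For $k\ge1$, let $\hat\lambda_k=k/T_k$ and let $\hat F_k$ be the empirical law of $S_1,\dots,S_k$. Compute $\hat\Delta_n$ and $\hat\ell_K$ for the model $(\hat\lambda_k,\hat F_k)$, and let $\hat K$ be the smallest minimizer of $\hat\ell_K$. With $Z_j=CS_j/R$, put
$$W_k=\max_{0\le x\le1}\ \prod_{j\le k}(1-x+xZ_j),\qquad W_0=1.$$

**Algorithm 1.** When customer $i$ arrives, let $k$ be the number of completed services.

1. If the system is empty, admit if and only if $W_k\le i$.
2. If the state is $(n,a)$ with $n>k$, reject.
3. Otherwise, if $\hat\ell_{\hat K}\le k^{-1/4}$, admit if and only if $n<\hat K$.
4. In the remaining case, admit if and only if $\hat\Delta_n(a)>0$.

The statistic $W_k$ measures the evidence that $Cm>R$. Step 3 keeps a static threshold unless the data speak against it. This protects against noisy estimates at rarely observed ages.

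### 2.4. Main results: Regret bounds

The first three theorems concern Algorithm 1 and any $F\in\mathcal F$.

**Theorem 2.1.** In regime (T), $G(N)=O(1)$.

**Theorem 2.2.** In regime (Z),
$$\limsup_{N\to\infty}\frac{G(N)}{\ln N}\le\frac{Cm-R}{\mathcal K(F)},\qquad\text{where }\ \mathcal K(F)=\sup_{0\le x<1}\mathbb E\ln(1-x+xZ_1)>0.$$

**Theorem 2.3.** Suppose $Cm<R$.

1. For every $\lambda$, $G(N)=o(\sqrt N)$.
2. For almost every $\lambda$, $G(N)=O(\ln^{2+\epsilon}N)$ for all $\epsilon>0$.
3. If $F$ has a regular tail, then $G(N)=O(\ln N)$ for almost every $\lambda$.
4. If $F$ has a continuous, strictly monotone hazard rate on $[0,\infty)$, then $G(N)=O(\ln N)$ for all but finitely many $\lambda$.

**Theorem 2.4.** Fix any policy.

1. Let $F\in\mathcal F$ be locally Lipschitz on $(0,s_F)$. Then $\limsup_N G(N)/\ln N>0$ for almost every $\lambda$ such that $(\lambda,F)$ is in regime (A). This holds even if the policy knows $F$.
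2. For every $\lambda$ and every positive sequence $\epsilon_N\to0$, there is an $F\in\mathcal F$ with a regular tail and $Cm<R$ such that $G(N)\ge\epsilon_N\sqrt N$ infinitely often.
3. Suppose the regret is $O(N^\alpha)$ for every $\alpha>0$ at every model in (T). Then at every model in (Z),
$$\liminf_{N\to\infty}\frac{G(N)}{\ln N}\ge\frac{Cm-R}{\mathcal K(F)}.$$
If the hypothesis is imposed only on exponential models, the conclusion holds for exponential $F$ with $\mathcal K(F)$ replaced by $z-1-\ln z$, where $z=Cm/R$.

Part 1 covers deterministic, uniform, gamma and phase-type service. Part 2 shows that no algorithm can remove "almost every" from Theorem 2.3. The last assertion of part 3 is the CSZ conjecture, in the usual form for bandit lower bounds.

## 3. Preliminary results

The letters $c,c'$ denote positive constants that may change between occurrences. They may depend on the model, but not on $N$, a sample size or an age. Set
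$$p=e^{-\lambda M},\qquad n_0=\lceil R/(Cm)\rceil+1.$$

### 3.1. The optimality equations

**Lemma 3.1.** For bounded integrable $f$ on $[0,\infty)$, there is a unique $Y\ge0$ with $Y(a)=\lambda\int_a^\infty(f-Y)^+$. Let $(\tilde\lambda,\tilde f,\tilde Y)$ be another such triple, and put $V=(\tilde\lambda/\lambda-1)Y$. Then
$$\tilde Y-Y=V+\mathcal P(\tilde f-f-V)\tag{3.1}$$
for a positive linear operator $\mathcal P$, depending on the two triples, with these properties:

- (P1) $|\mathcal Pw(a)|\le\min\{\sup_{s\ge a}|w(s)|,\ \tilde\lambda\int_a^\infty|w|\}$.
- (P2) If $w$ is nonnegative and nonincreasing, then $0\le\mathcal Pw\le w$.
- (P3) For every service law, $\mathcal P\bar F(a)\le(1-e^{-\tilde\lambda m(a)})\bar F(a)$.

*Proof.* The function $U=\tilde Y-Y-V$ vanishes at infinity. For some measurable $\theta$ with values in $[0,1]$,
$$-U'=\tilde\lambda\big[(\tilde f-\tilde Y)^+-(f-Y)^+\big]=\tilde\lambda\theta\,(\tilde f-f-V-U)\quad\text{a.e.}$$
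Solving this linear equation gives (3.1), with
$$\mathcal Pw(a)=\int_a^\infty\tilde\lambda\theta(s)e^{-\tilde\lambda\int_a^s\theta}w(s)\,ds.$$
Properties (P1) and (P2) follow directly. Also, $\mathcal Pw(a)=\mathbb E[w(\tau);\tau<\infty]$, where $\tau$ is the first point after $a$ of a Poisson process of intensity $\tilde\lambda\theta\le\tilde\lambda$. Hence
$$\mathcal P\bar F(a)\le\bar F(a)\big(1-\mathbb E[e^{-\tilde\lambda(S_1-a)}\mid S_1>a]\big),$$
and Jensen's inequality gives (P3).

Identity (3.1) implies uniqueness. For compactly supported $f$, Picard iteration gives existence. In general, the solutions for $f\mathbf 1_{[0,t]}$ are uniformly Cauchy as $t\to\infty$ by (P1), and their limit is a solution. ∎

**Proposition 3.1.** System (2.2) has a unique solution, and $Y^y\le c_y\bar F$. The function $d$ is continuous. For $z<y$,
$$d(y)-d(z)\ge y-z,\qquad \Delta^y-\Delta^z\ge p\,(d(y)-d(z))\bar F.\tag{3.2}$$

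*Proof.* For $y\le0$ we have $d(y)=y$ and $\Delta^y=y\bar F-CH$, so the claims hold. We induct on $\lceil y/(Cm)\rceil$.

For real $t$, let $Y^{[t]}$ be the solution in Lemma 3.1 for $f=t\bar F-CH+Y^{y-Cm}$. By (P3), the map $t\mapsto y+Y^{[t]}(0)$ is a contraction. Its fixed point is $d(y)$. Comparison with $f=0$ and (P1) give $Y^y\le c_y\bar F$.

Let $\delta=d(y)-d(z)$ and $U=Y^{y-Cm}-Y^{z-Cm}$. By induction, $U$ is nonnegative and nonincreasing. By (3.1),
$$\delta=\frac{y-z+\mathcal PU(0)}{1-\mathcal P\bar F(0)},\qquad \Delta^y-\Delta^z=(\mathrm{Id}-\mathcal P)(\delta\bar F+U).$$
Now (P2) and (P3) give (3.2). Since $U(0)\le d(y-Cm)-d(z-Cm)$, the first identity also shows inductively that $d$ is Lipschitz on each left half-line. ∎

Thus $d$ is an increasing bijection of $\mathbb R$ with $d(0)=0$. Equation (2.3) has a unique solution $y^*\le R-Cm$, and $d_0$ has the sign of $R-Cm$. From (2.2) and (3.2),
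$$\Delta^y(0)=d(y-Cm),\qquad \Delta_{n+1}\le\Delta_n\le d_{n-1}\bar F-CH,\qquad |D_n|\le cn.\tag{3.3}$$
For $n\ge n_0$ we have $Y_n=0$ and $D_n\le-Cm$. Since $\ell_{K+1}-\ell_K=-\int\Delta_K$, the defect is minimized at some $K\le n_0$.

**Lemma 3.2.** For $n\le n_0$ and $a,b<s_F$, we have $|D_n(a)-D_n(b)|\le c\|\bar F_a-\bar F_b\|_{L^1}$.

*Proof.* The function $Y_{n,a}(t)=Y_n(a+t)/\bar F(a)$ solves the equation of Lemma 3.1 with
$$f(t)=d_{n-1}\bar F_a(t)-C\int_t^\infty\bar F_a+Y_{n+1,a}(t).$$
By (P1),
$$\|Y_{n,a}-Y_{n,b}\|_\infty\le(\lambda|d_{n-1}|+C)\|\bar F_a-\bar F_b\|_{L^1}+\|Y_{n+1,a}-Y_{n+1,b}\|_\infty.$$
Induct downward from $n_0$, and use $D_n(a)=d_{n-1}-Cm(a)+Y_{n+1,a}(0)-Y_{n,a}(0)$. ∎

### 3.2. The regret as a sum of losses

Let $X_i$ be the state found by customer $i$. Define the *loss* $\zeta_i=D(X_i)^+-u_iD(X_i)$. It equals $|D(X_i)|$ if the decision disagrees with the sign of $D$, and is zero otherwise. Put
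$$L(N)=\mathbb E\sum_{i\le N}\zeta_i,\qquad L_b(N)=\mathbb E\sum_{i\le N}\min(\zeta_i,b).$$

**Proposition 3.2.** For every policy and every $b>0$,
$$L_b(N)-c_b\le G(N)\le L(N)+c.$$
The constants do not depend on the policy.

*Proof. Step 1: an exact identity.* Let $x_t$ be the state process started at $x$ with no further admissions, and set
$$v(x)=\mathbb E\int_0^\infty(\lambda D(x_t)^+-g)\,dt.$$
The integrand vanishes at $\emptyset$. Hence $v(\emptyset)=0$ and
$$v(n,a)=\frac{Y_n(a)}{\bar F(a)}+\sum_{1\le j<n}Y_j(0)-g\big(m(a)+(n-1)m\big).$$
In particular, $-g(M+nm)\le v(n,a)\le c$.

Let $\Theta_x$ be the sojourn time of a customer admitted in state $x$, and put $r(x)=R-C\mathbb E\Theta_x$. Thus $r(\emptyset)=R-Cm$ and $r(n,a)=R-Cm(a)-Cnm$. Write $x\oplus1$ for the state after admission. Substituting (2.2) and $R=y^*+Cm+gm$ gives
$$r(x)+v(x\oplus1)-v(x)=D(x).$$
The Markov property at an independent exponential time $\tau$ of rate $\lambda$ gives
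$$v(x)-\mathbb Ev(x_\tau)=\mathbb ED(x_\tau)^+-g/\lambda.$$
Let $X_N^\circ$ be the state after decision $N$. Telescoping the last two identities yields
$$\mathbb E\sum_{i\le N}u_ir(X_i)=Ng/\lambda-L(N)-\mathbb Ev(X_N^\circ).\tag{3.4}$$

*Step 2: the end of the horizon.* Let $\Gamma_j$ be an independent sum of $j$ interarrival times, and put $r_j(x)=R-C\mathbb E\min(\Theta_x,\Gamma_j)$. Later admissions do not affect a customer's sojourn time, so
$$J(N)=\mathbb E\sum_{i\le N}u_ir_{N-i}(X_i).$$
Since $r_j\ge r$, (3.4) gives $J(N)\ge Ng/\lambda-L(N)-c$.

By monotone convergence, choose $n_1\ge n_0$ such that $r_j(n,a)\le-b$ for all $a$ whenever $n,j\ge n_1$. In states with fewer than $n_1$ customers, (2.1) bounds $\mathbb Ee^{\Theta_x/(2M)}$ uniformly. In those states $r_j-r=C\mathbb E(\Theta_x-\Gamma_j)^+$ therefore decays geometrically in $j$, uniformly in $x$.

Call an admission *high* if it occurs at a level $n\ge n_1$. Let $A$ count the high admissions among the first $N$ customers, and let $L^\circ$ be the expected loss of all other decisions. A high admission has loss $gm-r(X_i)$, and $Q(T_N)\le n_1+A$. By (3.4), the expected sum of $r(X_i)$ over the other admissions equals
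$$Ng/\lambda-L^\circ-gm\,\mathbb EA-\mathbb Ev(X_N^\circ)\le Ng/\lambda-L^\circ+c_b.$$
Each high admission, except among the last $n_1$ customers, contributes at most $-b$ to $J(N)$. Therefore
$$J(N)\le Ng/\lambda-L^\circ-b\,\mathbb EA+c_b\le Ng/\lambda-L_b(N)+c_b.$$
Admitting exactly when $D>0$ gives $L=0$. Hence $\sup_\pi J^\pi(N)=Ng/\lambda+O(1)$, and the proposition follows. ∎

**Corollary 3.1.**

1. Threshold $0$ is optimal if and only if $Cm\ge R$. A threshold $K\ge1$ is optimal if and only if $Cm\le R$ and $\ell_K=0$.
2. If $R-Cm\le C\inf_a m(a)$, then $\ell_1=0$.
3. The following are equivalent: regime (A) holds; $\min_K\ell_K>0$; some $D_n$ with $n<n_0$ takes both signs on $(0,s_F)$.

*Proof.* Under a static threshold the losses are bounded, so $G=L+O(1)$. Threshold $0$ loses $d_0^+$ per arrival.

For $K\ge1$, the busy cycles are i.i.d. They have finite mean because each service has no arrivals with probability at least $p$. Optimality therefore means zero expected loss per cycle. In the first service of a cycle, arrivals find each state $(n,a)$ with $n\le K$ and $0<a<s_F$ with positive density. So zero loss means that $d_0\ge0$, that $\Delta_n\ge0$ a.e. for $n<K$, and that $\Delta_K\le0$ a.e. With (3.3), this proves part 1.

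Under the hypothesis of part 2, $y^*\le Cm$ and $y^*\bar F\le CH$. Thus $Y_1=0$, $d_0=y^*$ solves (2.2), and $\Delta_1\le0$.

Parts 1 and 2 give the first equivalence in part 3. If some $D_n$ takes both signs, right-continuity makes every defect positive. If none does, the first $K$ with $\Delta_K\le0$ has zero defect. ∎

**Remark 3.1.** For exponential service, each $D_n$ is constant by Lemma 3.2, so regime (A) does not occur. Theorems 2.1 and 2.2 thus cover all the rates considered by CSZ.

In contrast, suppose $s_F<\infty$ and $Cm<R$. Then $D_n(0)=d_n$, while $D_n(a)\to d_{n-1}$ as $a\uparrow s_F$. Since $d_0>0$ and $d_n\to-\infty$, regime (A) holds unless some $d_n$ is zero. By Proposition 5.2, this excludes only finitely many $\lambda$.

### 3.3. Stability of the equations

For a second model $(\hat\lambda,\hat F)$ with $\hat F\in\mathcal F$, define
$$\varepsilon(s)=|\hat F(s)-F(s)|,\qquad \eta=\Big|\frac1{\hat\lambda}-\frac1\lambda\Big|+\int_0^\infty(1+s)\varepsilon(s)\,ds,\qquad \xi(a)=\eta\bar F(a)+\int_a^\infty\varepsilon.$$

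**Proposition 3.3.** There are $\eta_0,c>0$, depending only on the true model, such that the following holds when $\eta\le\eta_0$. For $n\ge n_0$, $\hat\Delta_n\le0$. For $n,K\le n_0$,
$$|\hat\Delta_n-\Delta_n|\le c(\varepsilon+\xi),\qquad |\hat\ell_K-\ell_K|\le c\eta.$$

*Proof.* Take $\eta_0$ small enough that $\hat\lambda\in[\lambda/2,2\lambda]$ and $\hat m\ge(1-1/n_0)m$. Then $n_0C\hat m\ge R$, which gives the first claim.

Let $\hat y\le R$ satisfy $\hat y-y^*=O(\eta)$. Put $y_j=y^*-jCm$ and $\hat y_j=\hat y-jC\hat m$. We prove by downward induction that, for $0\le j\le n_0$,
$$\delta_j:=\hat d(\hat y_j)-d(y_j)=O(\eta),\qquad \hat Y^{\hat y_j}-Y^{y_j}=O(\xi).\tag{3.5}$$
At $j=n_0$ both arguments are nonpositive, so this is immediate.

At a smaller $j$, the two forcing terms in Lemma 3.1 differ by
$$\hat f-f=\delta_j(1-\hat F)+d(y_j)(F-\hat F)+O(\xi),\tag{3.6}$$
and $V=O(\eta\bar F)$. Apply the integral bound in (P1) to $F-\hat F$, and the supremum bound to the terms controlled by the nonincreasing function $\xi$. This gives
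$$\hat Y^{\hat y_j}-Y^{y_j}=\delta_j\,\mathcal P(1-\hat F)+O(\xi).$$
At age zero it follows that $\delta_j=\delta_j\mathcal P(1-\hat F)(0)+O(\eta)$. By (P3), the coefficient on the right is at most $1-e^{-2\lambda(m+\eta_0)}$. Hence $\delta_j=O(\eta)$. Since $\mathcal P(1-\hat F)(a)\le\bar F(a)+\hat\lambda\int_a^\infty\varepsilon$, we obtain (3.5).

First take $\hat y=y^*$. Then $y^*$ solves the hatted version of (2.3) up to $O(\eta)$. The left side of that equation has slope at least one, so $\hat y^*-y^*=O(\eta)$.

Now take $\hat y=\hat y^*$. Equations (3.5) and (3.6) give the pointwise bound. Integrating it gives the bound on the defects. ∎

## 4. Static threshold case

### 4.1. Sample estimation

Let $\varepsilon_k,\eta_k,\xi_k$ be the errors of $(\hat\lambda_k,\hat F_k)$, and put $\mathcal G_k=\{\eta_k\le k^{-1/3}\}$.

**Proposition 4.1.** We have $\mathbb P(\mathcal G_k^c)\le ck^{-4}$. If $k\bar F(a)\ge1$, then
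$$\mathbb E(\varepsilon_k(a)+\xi_k(a))^4\le c\bar F(a)^2/k^2.$$

*Proof.* By the Marcinkiewicz–Zygmund inequality, for $q\ge2$, an average of $k$ i.i.d. centered variables has $L^q$ norm at most $c_qk^{-1/2}$ times that of one variable. Thus $\|\varepsilon_k(s)\|_q\le c_qk^{-1/2}\bar F(s)^{1/q}$, and $\|T_k/k-1/\lambda\|_q\le c_qk^{-1/2}$. Minkowski's inequality and (2.1) give $\|\eta_k\|_q\le c_qk^{-1/2}$. Markov's inequality with $q=24$ proves the first claim.

If $s\ge a$ and $k\bar F(a)\ge1$, the binomial fourth moment gives
$$\mathbb E\varepsilon_k(s)^4\le\frac{3\bar F(s)^2}{k^2}+\frac{\bar F(s)}{k^3}\le4e^{1-(s-a)/M}\frac{\bar F(a)^2}{k^2}.$$
Minkowski's inequality and the bound on $\|\eta_k\|_4$ complete the proof. ∎

### 4.2. Regret accumulated in busy and idle periods

During service $k+1$, the algorithm uses a rule determined by $S_1,\dots,S_k,T_k$. Call $(n,a)$ *misclassified* if this rule has positive loss there, and put
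$$\Lambda_k=\lambda\sum_{n\ge1}\int|\Delta_n(a)|\,\mathbf 1\{(n,a)\text{ is misclassified}\}\,da.$$
Given the history at its start, the service reaches age $a$ with probability $\bar F(a)$, and arrivals occur at rate $\lambda$. Its conditional expected loss is therefore at most $\Lambda_k$. Hence the part of $L(N)$ incurred at a busy server is at most $\sum_{k<N}\mathbb E\Lambda_k$.

Step 2 of the algorithm and (3.3) give $\Lambda_k\le c(1+k)^2$. By Proposition 4.1,
$$\sum_{k\ge1}\mathbb E[\Lambda_k;\mathcal G_k^c]<\infty.\tag{4.1}$$

**Lemma 4.1.** For all large $k$, the following hold on $\mathcal G_k$. If $\min_K\ell_K=0$, then $\Lambda_k=0$. If $\min_K\ell_K>0$, then the algorithm admits at $(n,a)$ exactly when $\hat\Delta_n(a)>0$.

*Proof.* By Proposition 3.3, $\hat K\le n_0$, Step 2 changes no decision, and $|\hat\ell_K-\ell_K|\le ck^{-1/3}$ for $K\le n_0$.

If the minimal defect is zero, the test in Step 3 passes and $\ell_{\hat K}\le2ck^{-1/3}$. For large $k$ this is less than every positive number among $\ell_1,\dots,\ell_{n_0}$. Thus $\Lambda_k=\lambda\ell_{\hat K}=0$. If the minimal defect is positive, the test fails for large $k$. ∎

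**Lemma 4.2.** The expected loss at an empty system among the first $N$ arrivals is $O(1)$ if $Cm\le R$. If $Cm>R$, it is at most $\big((Cm-R)/\mathcal K(F)+o(1)\big)\ln N$.

*Proof.* If $Cm=R$, then $d_0=0$ and there is no loss. For the other cases, write $\Pi_k(x)=\prod_{j\le k}(1-x+xZ_j)$.

Suppose $Cm<R$. The polynomial $\Pi_k$ is a nonnegative combination of the functions $\binom klx^l(1-x)^{k-l}$. Each is at most one on $[0,1]$ and has integral $1/(k+1)$. Hence $W_k\le(k+1)\int_0^1\Pi_k$. By the arithmetic-geometric mean inequality, $W_k=1$ unless $\sum_{j\le k}(Z_j-1)>0$.

Since $\mathbb EZ_1<1$, a small $t>0$ gives
$$\rho:=\max\{\mathbb Ee^{t(Z_1-1)},\ \mathbb E[Z_1e^{t(Z_1-1)}]\}<1.$$
Therefore
$$\mathbb E(W_k-1)\le(k+1)\int_0^1\mathbb E\big[\Pi_k(x)e^{t\sum_{j\le k}(Z_j-1)}\big]dx\le(k+1)\rho^k.$$
Thus $\mathbb E\sup_kW_k<\infty$. At most $\sup_kW_k$ customers are ever rejected at an empty system, and each such rejection loses $d_0$.

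Suppose $Cm>R$. Admissions at an empty system use distinct values of $k$, so there are at most $\#\{k:W_k\le N\}$ of them. Each loses $Cm-R$. For $0<\beta<\mathcal K(F)$, choose $x<1$ with $\mathbb E\ln(1-x+xZ_1)>\beta$. These logarithms are bounded below, so Chernoff's bound gives $\mathbb P(\ln\Pi_k(x)\le k\beta)\le e^{-ck}$. The expected count is thus at most $\beta^{-1}\ln N+O(1)$. Let $\beta\uparrow\mathcal K(F)$. ∎

### 4.3. Proofs of Theorems 2.1 and 2.2

By Corollary 3.1, $\min_K\ell_K=0$ in both (T) and (Z). Lemma 4.1 and (4.1) bound the total expected loss at a busy server. Lemma 4.2 and Proposition 3.2 now give both theorems. ∎

## 5. Age-dependent case

Throughout this section, $Cm<R$.

### 5.1. A regret bound in terms of the advantage

**Proposition 5.1.** Algorithm 1 satisfies $G(N)\le c+c\Phi(N)$, where
$$\Phi(N)=\sum_{1\le n<n_0}\int_0^{s_F}\min\Big\{N\bar F(a)|D_n(a)|,\ \frac1{|D_n(a)|}\Big\}\,da.$$
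The integrand is zero where $D_n(a)=0$.

*Proof.* By Theorem 2.1 we may assume regime (A). Take $k$ large. By Lemma 4.1 and Proposition 3.3, misclassification of $(n,a)$ on $\mathcal G_k$ requires $n<n_0$ and $c(\varepsilon_k(a)+\xi_k(a))\ge|\Delta_n(a)|$. Proposition 4.1 gives
$$\mathbb P\big(\mathcal G_k,\ (n,a)\text{ is misclassified}\big)\le\min\Big\{1,\ \frac{c}{(k\bar F(a)D_n(a)^2)^2}\Big\}.$$
When $k\bar F(a)<1$, the same bound holds after enlarging $c$, because $D_n$ is bounded.

The sum of these probabilities over $k\le N$ is at most $c\min\{N,1/(\bar FD_n^2)\}$. Multiply by $\lambda\bar F|D_n|$, integrate, and sum over $n$. The remaining losses are bounded by (4.1) and Lemma 4.2, so Proposition 3.2 applies. ∎

### 5.2. Dependence on the arrival rate

To bound $\Phi$, we need to show that few ages have an advantage near zero. The next result will imply this for almost every $\lambda$.

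**Proposition 5.2.** Fix $F$ and a compact interval $I\subset(0,\infty)$. There is $\kappa>0$ such that, for $\lambda<\tilde\lambda$ in $I$, $1\le n\le n_0$ and $a<s_F$,
$$D_n(a;\lambda)-D_n(a;\tilde\lambda)\ge\kappa(\tilde\lambda-\lambda).$$

*Proof.* Tildes refer to the rate $\tilde\lambda$.

*Step 1: comparison of the two solutions.* We claim that for all $y,\tilde y$,
$$\delta:=d(y)-\tilde d(\tilde y)\ge0\quad\Longrightarrow\quad\Delta^y-\tilde\Delta^{\tilde y}\ge\tilde p\,\delta\bar F.\tag{5.1}$$
First assume in addition that
$$\Delta^{y-Cm}\ge\tilde\Delta^{\tilde y-Cm}.\tag{5.2}$$
By (3.1), $\Delta^y-\tilde\Delta^{\tilde y}=(\mathrm{Id}-\mathcal P)(\delta\bar F+U)$, where
$$U(a)=\int_a^\infty\Big[\lambda(\Delta^{y-Cm})^+-\tilde\lambda(\tilde\Delta^{\tilde y-Cm})^++(\tilde\lambda-\lambda)(\Delta^y)^+\Big].$$
The integrand is nonnegative by (5.2) and $\Delta^y\ge\Delta^{y-Cm}$. So (P2) and (P3) prove (5.1) under this extra assumption.

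We remove the assumption by induction on $\lceil\tilde y/(Cm)\rceil$. If $\tilde y\le0$, the two solutions coincide at $\tilde y$, and (3.2) applies. Otherwise, choose $z$ with $d(z-Cm)=\tilde d(\tilde y-Cm)$. By induction, (5.2) holds with $z$ in place of $y$.

If $d(z)>\tilde d(\tilde y)$, the case already proved gives $\Delta^z(0)>\tilde\Delta^{\tilde y}(0)$. By (3.3), this contradicts the choice of $z$. Hence $d(z)\le\tilde d(\tilde y)\le d(y)$, so $z\le y$. Now (3.2) gives (5.2), and (5.1) follows.

*Step 2: a strict gap at the empty state.* Equation (2.3) and $\tilde d_0\ge\tilde y^*$ give $\tilde d_0\ge(R-Cm)/(1+\tilde\lambda m)$. By (3.3),
$$B:=\int(\tilde d_0\bar F-\tilde\Delta_1^+)\ge\int\min(\tilde d_0\bar F,CH)\ge c>0$$
uniformly on $I$. Equation (2.3) can be rewritten as $R-Cm=\tilde d_0+\tilde\lambda B$.

Choose $z$ with $d(z)=\tilde d_0$. By (5.1), $\Delta^z\ge\tilde\Delta_1$. Therefore
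$$z+\lambda m\,d(z)=d(z)+\lambda\int\big(d(z)\bar F-(\Delta^z)^+\big)\le R-Cm-(\tilde\lambda-\lambda)B.$$
In particular, $z<y^*$. Subtracting from (2.3) and using (3.2), we get
$$(1+\lambda m)(d_0-\tilde d_0)\ge(\tilde\lambda-\lambda)B.$$

*Step 3: higher levels.* If $d_{n-1}\ge\tilde d_{n-1}$, then (5.1) gives $D_n-\tilde D_n\ge\tilde p(d_{n-1}-\tilde d_{n-1})$. At age zero this reads $d_n-\tilde d_n\ge\tilde p(d_{n-1}-\tilde d_{n-1})$. Induction yields $D_n-\tilde D_n\ge\tilde p^{\,n}(d_0-\tilde d_0)$. ∎

### 5.3. Proof of Theorem 2.3

*Part 1.* After division by $\sqrt N$, the integrand of $\Phi$ tends to zero pointwise. It is dominated by $\sqrt{\bar F}$, which is integrable by (2.1).

For the other parts, fix $n<n_0$ and a compact interval $I\subset(0,\infty)$. Define the measurable function
$$\gamma(a)=\sup\big(\{\lambda\in I:D_n(a;\lambda)>0\}\cup\{\min I\}\big).$$
By Proposition 5.2, $D_n$ is bounded uniformly on $I$, and
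$$|D_n(a;\lambda)|\ge\kappa|\lambda-\gamma(a)|\qquad(\lambda\in I).\tag{5.3}$$

*Part 2.* With $x=N\bar F(a)$, the integrand of $\Phi$ is at most
$$\min\{cx,\ \sqrt x,\ 1/(\kappa|\lambda-\gamma(a)|)\}.$$
Its integral over $I$ is at most $c\ln(1+x)$. By (2.1), $\int_I\Phi(N)\,d\lambda\le c\ln^2N$ for $N\ge2$.

Put $N_j=\lceil\exp(2^j)\rceil$. Then $\sum_j\Phi(N_j)/(j^24^j)$ is integrable on $I$, hence finite a.e. Since $\Phi$ is nondecreasing, $\Phi(N)=O(\ln^2N(\ln\ln N)^2)$ for almost every $\lambda$.

*Part 3.* Fix an integer $a_1$. Let $\nu$ be the image under $\gamma$ of Lebesgue measure on $[0,a_1\wedge s_F)$. Its distribution function is differentiable almost everywhere. At each point $\lambda$ of differentiability, $\nu([\lambda-t,\lambda+t])\le c_\lambda t$ for all $t>0$. By (5.3),
$$\big|\{a<a_1\wedge s_F:\ |D_n(a)|\le t\}\big|\le ct\qquad(t>0).\tag{5.4}$$
This is the required margin condition. For almost every $\lambda$ it holds for all $n<n_0$ and all integers $a_1$, with $c$ depending on these choices. The ages below $a_1$ then contribute at most
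$$\int_0^{a_1\wedge s_F}\min\{\sqrt N,1/|D_n|\}\,da\le a_1+\int_1^{\sqrt N}\frac cx\,dx=O(\ln N).$$
This settles the case $s_F<\infty$.

If $s_F=\infty$, regularity and (2.1) show that $\bar F_a$ converges in $L^1$. By Lemma 3.2, $D_n(a)$ has a limit as $a\to\infty$. By Proposition 5.2, this limit vanishes for at most one $\lambda$. At every other rate, choose $a_1$ so that $|D_n|$ is bounded away from zero on $[a_1,\infty)$. Those ages contribute at most $c\int\min\{N\bar F,1\}=O(\ln N)$.

*Part 4.* A monotone hazard rate $\mu(\cdot)$ gives a regular tail. By the preceding argument, it suffices to prove (5.4) for every $\lambda$. For this we show that the $C^1$ function $\Delta_n$ has only simple zeros.

Differentiating (2.2) and using (3.3),
$$\Delta_n'=(C-d_{n-1}\mu)\bar F+\lambda(\Delta_n^+-\Delta_{n+1}^+)=(C-d_{n-1}\mu)\bar F+\lambda\theta\Delta_n$$
for some function $\theta$ with values in $[0,1]$. If $\Delta_n(a^*)=\Delta_n'(a^*)=0$, then $d_{n-1}\mu(a^*)=C$. Thus $C-d_{n-1}\mu$ has a fixed strict sign on $(a^*,\infty)$. Variation of constants gives
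$$|\Delta_n(a)|\ge\int_{a^*}^a|C-d_{n-1}\mu|\,\bar F\qquad(a>a^*).$$
This contradicts $\Delta_n(a)\to0$. ∎

## 6. Lower bounds

We realize all models on one space of arrival times, service times and policy randomization. We first show that a policy cannot cheaply avoid the states in which the decision is difficult.

Fix $n\ge1$ and $0<a_0<a_1<a_2<s_F$, and put $w=2n_0M$. For measurable $B\subset[a_1,a_2]$, let $\mathcal E_i(B)$ be the event that:

1. $Q(T_i)\le n_0$ and $\lambda T_i\le i+2\sqrt i$;
2. the work present just after $T_i$ is at most $w$, and $T_{i+1}-T_i\in(w,w+1)$;
3. $T_{i+n}-T_{i+1}\le a_0$ and $T_{i+n+1}-T_{i+1}\in B$;
4. the first service time not assigned to one of the first $i$ customers exceeds $a_2$.

On this event, customer $i+1$ finds the system empty. If customers $i+1,\dots,i+n$ are all admitted, customer $i+n+1$ finds a state $(n,a)$ with $a\in B$.

**Lemma 6.1.** Let $q_i=\mathbb P(Q(T_i)>n_0)$. For every policy,
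$$\mathbb P(\mathcal E_i(B))\ge c|B|(3/4-q_i),\qquad \sum_{i\le N}q_i\le c'L_1(N).$$
The constants are uniform while $\lambda,m,M$ and $\bar F(a_2)$ stay in compact subsets of $(0,\infty)$.

*Proof.* By Chebyshev's inequality, condition 1 has probability at least $3/4-q_i$. Given a history satisfying it, the expected work is at most $n_0M$. So the work is at most $w$ with probability at least $1/2$. The other requirements involve fresh independent variables and have probability at least $c|B|$.

If $Q(T_i)>n_0$, a departure occurs before $T_{i+1}$ with conditional probability at least $p$. Each departure from a level above $n_0$ can be matched with a distinct earlier admission at a level of at least $n_0$. Each such admission loses at least $Cm$. This proves the second bound. ∎

### 6.1. Proof of Theorem 2.4, part 1

Fix $\lambda_0$ in regime (A). By Corollary 3.1, some $D_n$ has opposite signs at two points $0<a_1<a_2<s_F$. By (3.3), $d_{n-1}>0$, and hence $d_j>0$ for all $j<n$.

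Use right-continuity at age zero and Proposition 3.3 with $\hat F=F$. They give $a_0\in(0,a_1)$, $\delta>0$ and a compact interval $I$ with $\lambda_0$ in its interior such that, throughout $I$:

- $d_0\ge\delta$, and $D_j\ge\delta$ on $[0,a_0]$ for $1\le j<n$;
- $D_n(a_1)$ and $D_n(a_2)$ keep their signs.

By (2.2), $D_n$ is Lipschitz on $[a_1,a_2]$, uniformly on $I$.

Put $h=i^{-1/2}$ and suppose $\lambda,\lambda+h\in I$. The function $D_n(\cdot;\lambda)+D_n(\cdot;\lambda+h)$ has a zero in $[a_1,a_2]$. By Proposition 5.2 and the Lipschitz bound, there is an interval $B\subset[a_1,a_2]$ of length at least $ch$ on which
$$D_n(\cdot;\lambda)\ge\kappa h/4,\qquad D_n(\cdot;\lambda+h)\le-\kappa h/4.$$

Consider $\mathcal E_i(B)$. If one of customers $i+1,\dots,i+n$ is rejected, the first such rejection loses at least $\delta$. Otherwise, the decision on customer $i+n+1$ loses at least $\kappa h/4$ in one of the two models. On this event, the likelihood ratio of the relevant arrival times is
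$$(1+h/\lambda)^{i+n+1}e^{-hT_{i+n+1}}\ge c,$$
because $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ and $T_{i+n+1}\le(i+2\sqrt i)/\lambda+w+1+a_2$.

Let $l_i(\lambda)=\mathbb E_\lambda\sum_{j=i+1}^{i+n+1}\min(\zeta_j,1)$. Lemma 6.1 now gives
$$l_i(\lambda)+l_i(\lambda+i^{-1/2})\ge\frac ci\Big(\frac34-q_i(\lambda)\Big).\tag{6.1}$$

Suppose $L_1(N)/\ln N\to0$ on a subset of $I$ of positive measure. By Egorov's theorem, the convergence is uniform on a set $E$ with $|E|>0$. Translation is continuous in $L^1$, so $|E\cap(E-i^{-1/2})|\ge|E|/2$ for all large $i$.

Integrate (6.1) over this intersection and sum over large $i\le N-n-1$. With the second bound of Lemma 6.1, this gives
$$\int_EL_1(N)\,d\lambda\ge c|E|\ln N-O(1),$$
which contradicts uniform convergence. Countably many such intervals $I$ cover regime (A), and Proposition 3.2 completes the proof. ∎

### 6.2. Proof of Theorem 2.4, part 2

We construct service laws with a prescribed $\Delta_1$. Let $\psi$ be Lipschitz and vanish outside $[1,2]$, and let $\|\psi\|$ be its Lipschitz constant. Put $Y(a)=\lambda\int_a^\infty\psi^+$. Define $m,d_0>0$ and $H$ by
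$$d_0=Cm+Y(0),\qquad R=2Cm+\lambda md_0,\qquad -d_0H'=CH+\psi+Y,\qquad H(0)=m.$$
Set $\bar F_\psi=-H'$. Then $\bar F_\psi(0)=1$ and
$$f_\psi:=-\bar F_\psi'=(C\bar F_\psi-\psi'+\lambda\psi^+)/d_0.$$
For $\psi=0$ this is an exponential density. On $(2,\infty)$, $f_\psi$ is always a multiple of $e^{-Ca/d_0}$. The numbers $m,d_0$ and the function $f_\psi\in L^\infty[0,3]$ depend on $\psi$ in a locally Lipschitz way.

Consequently there is $\delta>0$ such that, for $\|\psi\|,\|\tilde\psi\|\le\delta$, the function $f_\psi$ is a probability density uniformly comparable to $e^{-Ca/d_0}$, and
$$|\ln(f_\psi/f_{\tilde\psi})(a)|\le c(1+a)\|\psi-\tilde\psi\|.$$
The squared Hellinger distance is thus at most $c\|\psi-\tilde\psi\|^2$. It is subadditive over products, so the laws of $N$ service times differ in total variation by at most $c\sqrt N\|\psi-\tilde\psi\|$.

Each $F_\psi$ lies in $\mathcal F$, has a regular tail and has mean $m<R/C$. Substitution into (2.2) and (2.3) shows that $y^*=Cm$ and $\Delta_1=\psi$.

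Choose increasing integers $N_j\ge2^{10j}$ with $\epsilon_{N_j}\le32^{-j}$. Let $\omega_j$ be the tent function with slopes $\pm1$ on $[1+2^{-j},1+2^{1-j}]$, and let $B_j$ be the middle half of that interval. For $\sigma\in\{-1,1\}^{\mathbb N}$, put
$$\psi_\sigma=\sum_{j\ge1}\sigma_jb_j\omega_j,\qquad b_j=\delta4^{-j}N_j^{-1/2}.$$
Let $\sigma^{(j)}$ be $\sigma$ with sign $j$ flipped. The two laws of the first $N_j$ service times differ in total variation by at most $c4^{-j}$.

Apply Lemma 6.1 with $n=1$ and $(a_0,a_1,a_2)=(1/2,1,2)$. On $\mathcal E_i(B_j)$, the truncated losses of customers $i+1$ and $i+2$, summed over the two models, are at least $cb_j2^{-j}$. Hence
$$L_1^\sigma(N_j)+L_1^{\sigma^{(j)}}(N_j)\ge cb_j2^{-j}\sum_{i\le N_j-2}\Big[c2^{-j}\Big(\frac34-q_i\Big)-c'4^{-j}\Big],$$
where $q_i$ is computed under $\sigma$. If $\sum_iq_i\ge N_j/4$, then $L_1^\sigma(N_j)\ge cN_j$ by Lemma 6.1. Otherwise, for large $j$, the right side is at least $c16^{-j}\sqrt{N_j}$. In both cases, one of the two models has $L_1(N_j)\ge c16^{-j}\sqrt{N_j}$.

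For independent uniform signs, this inequality therefore has probability at least $1/2$ for every large $j$. By the reverse Fatou lemma, it holds infinitely often for some $\sigma$. Proposition 3.2 and the choice of $N_j$ finish the proof. ∎

### 6.3. Proof of Theorem 2.4, part 3

Let $Cm>R$. Let $\tilde F\in\mathcal F$ have $C\tilde m<R$, and suppose the regret at $(\lambda,\tilde F)$ is $O(N^\alpha)$ for every $\alpha>0$. We first show that, at $(\lambda,F)$,
$$\liminf_{N\to\infty}\frac{G(N)}{\ln N}\ge\frac{Cm-R}{\mathrm{KL}(F,\tilde F)},\tag{6.2}$$
where KL is the Kullback–Leibler divergence, which we may assume finite.

Let $A_N$ be the number of admissions among the first $N$ customers. Given the arrivals and the randomization, it is a bounded stopping time for $(S_k)$. The change-of-measure inequality (Kaufmann et al. 2016, Lemma 1) implies that, for any event $B$ determined at such a time,
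$$\mathbb E[A_N]\,\mathrm{KL}(F,\tilde F)\ge\mathbb P(B)\ln(1/\tilde{\mathbb P}(B))-\ln2.$$

Take $B=\{A_N\le\ln^2N\}$. On $B$, each of the first $N$ customers is admitted, arrives during one of the first $\lfloor\ln^2N\rfloor$ services, or is rejected at an empty system. Since $\tilde d_0>0$,
$$N\tilde{\mathbb P}(B)\le(1+\lambda\tilde m)\ln^2N+c\tilde L_1(N)=N^{o(1)}.$$
Under $F$, every admission loses at least $Cm-R$, so $G(N)\ge(Cm-R)\mathbb EA_N-c$. Along any subsequence on which $G(N)=O(\ln N)$, Markov's inequality gives $\mathbb P(B)\to1$. This proves (6.2).

For exponential $F$, take exponential alternatives with $\tilde m\uparrow R/C$. They lie in (T), and their divergences tend to $z-1-\ln z$.

For general $F$, we need alternatives in (T) whose divergence is at most $\mathcal K(F)+o(1)$. Let $\phi(x)=\mathbb E\ln(1-x+xZ_1)$. This function is strictly concave on $[0,1)$, and $\phi'(0)>0$. Put $x^*=\sup\{x<1:\phi'(x)>0\}$. For $0<x<x^*$, the measure
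$$F_x(ds)=\frac{F(ds)}{1-x+xCs/R}$$
has mass $1-x\phi'(x)<1$ and first moment $(R/C)(1+(1-x)\phi'(x))$. The first moment tends to $R/C$ as $x\uparrow x^*$.

Given $\epsilon\in(0,1)$, choose $x$ so that $(1-\epsilon)F_x$ has first moment below $R/C$. Complete it to a probability law $\tilde F$ by adding an atom near zero and a small positive multiple of the exponential law with mean $t=M$. Choose these additions so that $\tilde m<R/C$.

Now increase $t$ toward the finite value at which $\tilde m=R/C$. By (2.1), the tail of $\tilde F$ stays uniformly comparable to $e^{-a/t}$. Its mean residual life therefore stays between two positive constants. So $\tilde F\in\mathcal F$, and by Corollary 3.1, threshold $1$ is optimal once $\tilde m$ is close enough to $R/C$.

Finally, $\tilde F\ge(1-\epsilon)F_x$ as measures, which gives
$$\mathrm{KL}(F,\tilde F)\le\phi(x)-\ln(1-\epsilon)\le\mathcal K(F)-\ln(1-\epsilon).$$
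Apply (6.2) and let $\epsilon\downarrow0$. ∎

## 7. Conclusions

Bounded regret does not require exponential service, or knowledge of the form of the service law. One algorithm attains it whenever a positive static threshold is optimal. For standard laws such as deterministic, gamma and phase-type service, the best order is logarithmic at almost every arrival rate where decisions must use the service age.

Several questions remain open. We have not identified the leading constant in regime (A), and for irregular tails our almost-everywhere bound is only $O(\ln^{2+\epsilon}N)$. Laws with unbounded mean residual life, such as Pareto and lognormal laws, are outside our analysis, as are systems with several servers.
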